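\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CW}{\mathrm{CW}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\degen}{\unrhd}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\SR}{SR}

\title{The Exact Price of Holes:\\ from Direct Sums to the Asymptotic Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent variants of the laser method produce broken tensors, in which some variables, called holes, are missing. [Vassilevska Williams, Xu, Xu, Zhou, SODA 2024] repair holes in all three dimensions for tensors whose symmetries act transitively on their blocks, at a subpolynomial cost. We ask how much such a broken copy is actually worth.

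Let $\delta<1$ be the sum of the fractions of holes in the three dimensions. For the same class of tensors we find two different answers. A large direct sum of broken copies restricts, over a large enough field, to
\begin{center}
$(1-\delta)/2-o(1)$ unbroken copies per broken copy.
\end{center}
In tensor powers the factor $2$ is paid only once, and every point $\phi$ of Strassen's asymptotic spectrum satisfies
\begin{center}
$\phi(T_{\mathrm{broken}})\ge(1-\delta)\,\phi(T)$.
\end{center}
For every $0<\delta<1$ both constants are optimal in the worst case, the first among restrictions, already for interface tensors of the Coppersmith--Winograd tensor.

The second inequality extends to holes given by linear constraints, under a Brascamp--Lieb type condition. It also extends to tensors without any symmetry, provided that holes are weighted by complete split distributions that are optimal for $\phi$.
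\end{abstract}

\section{Introduction}

Fast matrix multiplication algorithms are designed by turning one tensor into another. The laser method \cite{Str87,CW90} cuts a large power of a tensor, usually the Coppersmith--Winograd tensor $\CW_q$, into independent pieces. The resulting bound on the exponent $\omega$ depends on the number of pieces and on what each piece is worth. Since the work of Duan, Wu and Zhou \cite{DWZ23}, the pieces come out damaged: some of their variables, the \emph{holes}, are missing. Repairing this damage is a step in each of the bounds of \cite{DWZ23,VXXZ24,ADV25,DEK26}.

The tool for repairing holes in all three dimensions is due to Vassilevska Williams, Xu, Xu and Zhou \cite[Theorem~7.2]{VXXZ24}. Call a partitioned tensor \emph{transitive} if its symmetries act transitively on the parts of each dimension. Their \emph{interface tensors} are the main examples. For a transitive tensor with at most $M$ parts in each dimension, they turn $M^{O(1/\log\log M)}$ broken copies into one unbroken copy, provided that the fraction of holes is at most $1/(4\log M)$.

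This is all that the laser method needs, but it says little about what a hole costs. It leaves open whether deleting a vanishing fraction of the variables can reduce the asymptotic rank by an unbounded factor. The question is also one about Strassen's asymptotic spectrum \cite{Str88}, whose points govern all asymptotic conversions between tensors. Few inequalities are known to hold for every spectral point, and a recent one led to the bound $\omega\le 9/4$ over $\mathbb C$ \cite{Ope26}.

In this paper we ask: \emph{what is the exchange rate between broken and unbroken copies of a tensor?}

\subsection{Our Results}

Throughout, $\delta_X,\delta_Y,\delta_Z\ge0$ are upper bounds on the fractions of holes in the three dimensions, and
\[\delta:=\delta_X+\delta_Y+\delta_Z.\]
The field $\F$ is arbitrary unless stated otherwise. We first give the rate for direct sums.

\begin{theorem}[Direct sums]\label{thm:sum}
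Let $T$ be a transitive tensor with at most $M$ parts in each dimension, and let $T_1,\dots,T_r$ be broken copies of $T$ with $\delta<1$. Then $\bigoplus_i T_i$ degenerates into at least
\[\frac{1-\delta}{2}\,r-2\sqrt{r\ln(4M)}\]
independent copies of $T$. If $|\F|\ge 2r$, the degeneration can be taken to be a restriction.
\end{theorem}

This rate does not depend on the size of $T$, but it tends to $1/2$ rather than $1$ as the holes disappear. Our main result is that in tensor powers the factor $2$ does not accumulate.

\begin{theorem}[Tensor powers]\label{thm:power}
Let $T$ be a transitive tensor and $T'$ a broken copy with $\delta<1$. There are positive integers $r,\kappa$ with $\kappa/r\ge1-\delta$ such that, for every $N\ge1$, $2r^N$ independent copies of $(T')^{\otimes N}$ degenerate into $\kappa^N$ independent copies of $T^{\otimes N}$. Consequently
\[\phi(T')\ge(1-\delta)\,\phi(T)\]
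for every spectral point $\phi$. The same inequality holds for asymptotic rank and asymptotic subrank.
\end{theorem}

The fraction of holes in $(T')^{\otimes N}$ can be exponentially close to $1$ in all three dimensions, so Theorem~\ref{thm:power} does not follow by applying Theorem~\ref{thm:sum} to a power. Neither constant can be improved.

\begin{theorem}[Optimality]\label{thm:opt}
Let $0<\delta<1$, $\eta>0$ and $q\ge1$. There is a level-$2$ interface tensor $T$ of $\CW_q$, with a broken copy $T'$ whose fractions of holes are at most $\delta_X,\delta_Y,\delta_Z$, such that:
\begin{enumerate}
\item[(a)] if $r$ independent copies of $T'$ restrict to $m$ independent copies of $T$, then $m\le\bigl(\frac{1-\delta}2+\eta\bigr)r$;
\item[(b)] $\phi(T')\le(1-\delta+\eta)\,\phi(T)$ for every spectral point $\phi$.
\end{enumerate}
\end{theorem}

Thus the worst-case rate for restrictions jumps from $1$ to $1/2$ as soon as there are any holes. Table~\ref{tab} compares our bounds with earlier ones.

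\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Setting & Holes allowed & Worth of a broken copy & Source\\
\hline
direct sums & one dimension, $\delta<1$ & $\Omega((1-\delta)/\log M)$ & \cite{DWZ23}\\
direct sums & three dimensions, $\delta=O(1/\log M)$ & $M^{-O(1/\log\log M)}$ & \cite{VXXZ24}\\
direct sums & three dimensions, $\delta<1$ & $(1-\delta)/2-o(1)$ & Theorem~\ref{thm:sum}\\
\hline
spectral points & one dimension, $\delta<1$ & $1-\delta$ & \cite{VZ26}\\
spectral points & three dimensions, $\delta<1$ & $1-\delta$ & Theorem~\ref{thm:power}\\
\hline
\end{tabular}
\caption{Lower bounds on the worth of a broken copy, in unbroken copies. Each row assumes a suitably symmetric tensor. The $o(1)$ term vanishes as $r/\log M\to\infty$.}\label{tab}
\end{table}

\paragraph{Linear holes.} The spectral inequality has a form that involves neither bases nor symmetry. View $T$ as a trilinear form on $V_X\times V_Y\times V_Z$, and write $T|_U$ for its restriction to a triple of subspaces $U=(U_X,U_Y,U_Z)$.

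\begin{theorem}\label{thm:linear}
Let $T$ be any tensor and $U$ a random triple of subspaces that takes finitely many values. Suppose that
\begin{equation}\label{eq:BL}
\E\bigl[\codim(U_W+S)\bigr]\le\delta_W\codim S
\end{equation}
for each $W\in\{X,Y,Z\}$ and every subspace $S\subseteq V_W$. Then $\E[\phi(T|_U)]\ge(1-\delta)\,\phi(T)$ for every spectral point $\phi$.
\end{theorem}

The three subspaces may be arbitrarily correlated. When only one dimension is restricted, \eqref{eq:BL} is also necessary for the conclusion to hold for all $T$ and $\phi$ (Remark~\ref{rem:nec}). One consequence is a rigidity property with respect to the slice rank $\SR$.

\begin{cor}\label{cor:irr}
Suppose that the linear symmetries of $T$ act irreducibly on each of $V_X,V_Y,V_Z$, and let $\phi$ be a spectral point. If each $U_W$ has codimension $\delta_W\dim V_W$, then $\phi(T|_U)\ge(1-\delta)\phi(T)$. Moreover, with $d=\min_W\dim V_W$, every tensor $E$ on the same spaces satisfies
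\[\phi(T+E)\ge\Bigl(1-\frac{\SR(E)}{d}\Bigr)\phi(T).\]
\end{cor}

Over $\mathbb C$ this applies, for example, to polynomial multiplication and to the structure tensors of simple Lie algebras.

\paragraph{Tensors without symmetry.} In a general tensor some parts matter more than others, so holes must be weighted. We show that the complete split distributions of \cite{VXXZ24} provide the weights.

Let $T$ be a partitioned tensor, and let $\beta=(\beta_X,\beta_Y,\beta_Z)$ be distributions on its parts. The tensor $T^{\otimes n}[\beta,\eps]$ keeps the blocks of $T^{\otimes n}$ that are consistent with $\beta$ up to error $\eps$. Call $\beta$ \emph{$\phi$-optimal} if
\[\limsup_{n\to\infty}\phi\bigl(T^{\otimes n}[\beta,\eps]\bigr)^{1/n}=\phi(T)\qquad\text{for every }\eps>0.\]

\begin{theorem}\label{thm:split}
Let $T$ be any nonzero partitioned tensor, with $P$ parts in total, and let $\phi$ be a spectral point. A $\phi$-optimal $\beta$ exists. Moreover, $\beta$ is $\phi$-optimal if and only if, for every $n$, every broken copy $T'$ of $T^{\otimes n}$ with sets of holes $H_X,H_Y,H_Z$ satisfies
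\begin{equation}\label{eq:weights}
\phi(T')\ge\bigl(1-\beta_X^n(H_X)-\beta_Y^n(H_Y)-\beta_Z^n(H_Z)\bigr)\,\phi(T)^n,
\end{equation}
where $\beta_W^n$ is the product distribution. In that case, for all $n$ and $\eps>0$,
\begin{equation}\label{eq:aep}
\phi\bigl(T^{\otimes n}[\beta,\eps]\bigr)\ge\bigl(1-2Pe^{-2\eps^2n}\bigr)\,\phi(T)^n.
\end{equation}
\end{theorem}

So enforcing complete split distributions obeys a zero--one law. Either it keeps all but an exponentially small fraction of $\phi(T)^n$ for every fixed $\eps>0$, or it keeps only an exponentially small fraction for some $\eps>0$. The usual pigeonhole argument over types guarantees only a $1/\mathrm{poly}(n)$ fraction.

\paragraph{Scope.} We obtain no new bound on $\omega$. Part (a) of Theorem~\ref{thm:opt} concerns restrictions. For degenerations of direct sums, our results place the worst-case rate between $(1-\delta)/2$ and $1-\delta$, and we do not determine it.

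\paragraph{Related Work.} The closest result to Theorem~\ref{thm:power} and Corollary~\ref{cor:irr} is the reverse monotonicity lemma of Vrana and Zuiddam \cite[Section~3.3]{VZ26}, which gives the factor $1-\delta$ when a single dimension is restricted.

More is known for the matrix multiplication tensor itself. Sch\"onhage \cite{Sch81} handled holes in two dimensions. Vrana's work \cite{Vra24}, together with the untwisting lemma of \cite{Ope26}, handles arbitrary patterns of missing terms; see Li \cite[Theorem~2.11]{Li26}. These arguments use the particular structure of matrix multiplication, and we claim no improvement for that tensor.

\section{Technical Overview}

\subsection{Overview of Previous Work}

Suppose that only $Z$-variables can be holes. Following \cite{DWZ23}, apply random symmetries to $O(\log M/(1-\delta))$ broken copies, so that every $Z$-part survives in some copy. Keep each $Z$-part in one such copy and identify the variables of all copies. The result is $T$. Applied to $T^{\otimes N}$, this uses $(1-\delta)^{-N}\cdot O(N)$ copies, and taking $N$-th roots gives the sharp factor $1-\delta$ for spectral points. The proof in \cite{VZ26} uses this tensor power argument.

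With holes in three dimensions it is still easy to cover every term of $T$. However, the three variables of a term cannot agree on which copy should supply it, so terms get counted several times. The solution of \cite{VXXZ24}, which generalizes an idea of Duan, uses one broken copy and recurses on seven smaller subtensors. The recursion needs the holes to be few. Passing to a power of the broken copy destroys this property, so the tensor power argument is no longer available.

\subsection{Our Improvements}

\paragraph{Holes as roots.} We let each term be supplied by many copies, with coefficients that add up correctly. Place the $r$ broken copies at $r$ points of a line. Replace each variable by a polynomial that vanishes at the copies where that variable is a hole. Evaluating $T$ on these polynomials gives a polynomial whose values at the $r$ points can be read from the broken copies. If its degree is low, these values determine a linear combination of its values at $m$ further points, where we place the unbroken copies. Each such point adds $3$ to the degree and only $1$ to the number of points, which explains the factor $2$.

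This is the interpolation used for multiplication in secret sharing \cite{BGW88,FY92} and in Lagrange coded computing \cite{YLR19}, here with a separate erasure pattern for each variable. A similar factor $2$ is shown in \cite{YLR19} to be necessary for linear encoding schemes.

\paragraph{A catalyst that can be reused.} Let $C_L$ be the tensor of multiplication in $\F[t]/(t^L)$. Tensoring with $C_L$ replaces each of the $r$ points by a point of multiplicity $L$. Suppose that the holes contribute $h$ to the degree in the argument above, so that they now contribute $hL$. We introduce no output points, and instead let the input points collide. This gives
\[C_L\otimes(T_1\oplus\dots\oplus T_r)\ \degen\ C_{(r-h)L}\otimes T.\]
The output catalyst has the same form as the input catalyst, so it can be used for the next tensor factor. We lose a factor $2$ only at the very end, when the catalyst is converted into a unit tensor.

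Truncated polynomial multiplication also serves as a catalyst in Li's account \cite{Li26} of the untwisting lemma, where it separates summands that share a dimension. Reusing a catalyst along a tensor power goes back to Strassen \cite{Str88}. What is new here is that the growth of the catalyst records the number of copies gained, with no loss.

\paragraph{Changing bases.} For linear holes we absorb the broken copies one at a time, and we record the accumulated damage in a filtration of each space. A filtration and one further subspace always have a common adapted basis, so every single step looks like the coordinate case. Condition \eqref{eq:BL}, which has the form of the Brascamp--Lieb subspace condition \cite{BCCT08}, keeps the damage from concentrating in any direction.

\section{Preliminaries}

\subsection{Tensors and Spectral Points}

A tensor over variable sets $X,Y,Z$ is a trilinear form on $V_X\times V_Y\times V_Z$, where $V_W=\F^W$. We use $\ang r=\sum_{i=1}^r x_iy_iz_i$ and $\ang{1,a,1}=\sum_{j=1}^a x_jy_jz$. Thus $\ang r\otimes T$ is the direct sum of $r$ independent copies of $T$.

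We say that $S$ \emph{restricts} to $T$ if $T$ arises from $S$ by linear substitutions in the three dimensions. We say that $S$ \emph{degenerates} into $T$, written $S\degen T$, if some restriction of $S$ over $\F(\lambda)$ has coefficients regular at $\lambda=0$ and specializes there to $T$. Degeneration is transitive and compatible with $\oplus$ and $\otimes$. The \emph{slice rank} $\SR(E)$ is the least number of terms in an expression of $E$ as a sum of products of a linear form in one dimension and a bilinear form in the other two.

A \emph{spectral point} is a map $\phi$ from tensors to nonnegative reals that is additive under $\oplus$, multiplicative under $\otimes$, monotone under degeneration, and satisfies $\phi(\ang1)=1$. It follows that $\phi(S+T)\le\phi(S)+\phi(T)$, and that $\phi(T)\ge1$ for $T\neq0$. The three flattening ranks are examples.

\begin{theorem}[\cite{Str88}]\label{thm:dual}
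The asymptotic rank of a tensor $T$ is $\max_\phi\phi(T)$, and its asymptotic subrank is $\min_\phi\phi(T)$, where $\phi$ ranges over all spectral points.
\end{theorem}

\subsection{Holes and Interface Tensors}

A \emph{partitioned tensor} has each of $X,Y,Z$ divided into parts, which may be single variables. A \emph{broken copy} is obtained by zeroing out some parts, the \emph{holes}. The \emph{fraction of holes} in a dimension is the fraction of its parts that are holes. The tensor is \emph{transitive} if some group of triples of variable permutations preserves it, maps parts to parts, and is transitive on the parts of each dimension. This is equivalent to \cite[Property~7.1]{VXXZ24}.

For a list $T_1,\dots,T_r$ of broken copies, the \emph{load} $h_W$ is the largest number of copies in which one $W$-variable is a hole. The \emph{total load} is $h:=h_X+h_Y+h_Z$.

If the $W$-parts of $T$ are indexed by $I_W$, then the $W$-parts of $T^{\otimes n}$, called \emph{blocks}, are indexed by $I_W^n$. The tensor $T^{\otimes n}[\beta,\eps]$ keeps the $W$-blocks whose index sequence has empirical distribution within $L_\infty$ distance $\eps$ of $\beta_W$.

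The tensor
\[\CW_q=x_0y_0z_{q+1}+x_0y_{q+1}z_0+x_{q+1}y_0z_0+\sum_{i=1}^q(x_0y_iz_i+x_iy_0z_i+x_iy_iz_0)\]
has parts $\{x_0\},\{x_1,\dots,x_q\},\{x_{q+1}\}$ with indices $0,1,2$, and likewise for $Y$ and $Z$. For $i+j+k=2^\ell$, the level-$\ell$ constituent tensor $T_{i,j,k}$ keeps the blocks of $\CW_q^{\otimes2^{\ell-1}}$ whose index sequences sum to $i,j,k$ respectively. These blocks are its parts, and distributions on them are \emph{complete split distributions}. A level-$\ell$ \emph{interface tensor} is a tensor product of terms $T_{i,j,k}^{\otimes n}[\beta,0]$. It is transitive, because positions can be permuted within each term.

\subsection{Truncated Polynomial Multiplication}

Let $C_L:=\sum_{a+b+c=L-1}x_ay_bz_c$, where $a,b,c\ge0$. Then $C_L\otimes T$ is the form
\[(f_X,f_Y,f_Z)\mapsto[t^{L-1}]\,T\bigl(f_X(t),f_Y(t),f_Z(t)\bigr),\]
where $f_W$ is a polynomial of degree less than $L$ with coefficients in $V_W$, and $[t^j]$ extracts a coefficient. We need two standard facts. The weights in the first are of the kind introduced in \cite{Str87}.

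\begin{lemma}\label{lem:ends}
We have $\ang2\degen C_2$, and $C_{2m}\degen\ang m$ for every $m\ge1$.
\end{lemma}

\begin{proof}
For the first claim, use $\lambda^{-1}\bigl((x_0+\lambda x_1)(y_0+\lambda y_1)(z_0+\lambda z_1)-x_0y_0z_0\bigr)$.

For the second, scale $x_a,y_b,z_c$ by $\lambda^{2a^2},\lambda^{2b^2},\lambda^{-(2m-1-c)^2}$. A term of $C_{2m}$ is multiplied by $\lambda^{(a-b)^2}$. The surviving terms $x_ay_az_{2m-1-2a}$, for $0\le a<m$, share no variables.
\end{proof}

For a monic polynomial $p$ of degree $D$, let $\tau_p(Q)$ be the coefficient of $t^{D-1}$ in $Q\bmod p$.

\begin{lemma}[Residue identity]\label{lem:res}
Let $p=\prod_i(t-\alpha_i)^{L_i}$, where the $\alpha_i$ are distinct elements of a field and $L_i\ge0$. Every polynomial $Q$ satisfies
\[\tau_p(Q)=\sum_i\,[s^{L_i-1}]\Bigl(Q(\alpha_i+s)\prod_{j\ne i}(\alpha_i-\alpha_j+s)^{-L_j}\Bigr),\]
where the products are expanded as power series in $s$.
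\end{lemma}

\begin{proof}
Write $(Q\bmod p)/p=\sum_i\sum_{l=1}^{L_i}c_{i,l}(t-\alpha_i)^{-l}$. Multiplying by $p$ gives $\tau_p(Q)=\sum_ic_{i,1}$. Expanding $Q/p$ around $\alpha_i$ shows that $c_{i,1}$ is the $i$-th summand.
\end{proof}

\section{Fixing Holes in Direct Sums}

We first prove a statement about loads, which needs no symmetry.

\begin{prop}\label{prop:sum}
Let $T_1,\dots,T_r$ be broken copies of a tensor $T$ with total load $h<r$, and let $m=\lceil(r-h)/2\rceil$. Then $\bigoplus_iT_i\degen\ang m\otimes T$. If $|\F|\ge2r$, this holds by restriction.
\end{prop}

\begin{proof}
Suppose that $|\F|\ge2r$, and choose distinct $a_1,\dots,a_r,b_1,\dots,b_m\in\F$. Let $x^{(j)}$ be the variable corresponding to $x$ in the $j$-th copy of $T$ that we want to produce. By interpolation, there is a polynomial $f_x(t)$ of degree at most $h_X+m-1$, whose coefficients are linear forms in $x^{(1)},\dots,x^{(m)}$, such that
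\[f_x(b_j)=x^{(j)}\ \text{ for all }j,\qquad f_x(a_i)=0\ \text{ whenever $x$ is a hole in }T_i.\]
Let $f_X=(f_x)_{x\in X}$, define $f_Y,f_Z$ likewise, and put $Q(t)=T(f_X(t),f_Y(t),f_Z(t))$. Since $2m\le r-h+1$, we have
\[\deg Q\le h+3m-3\le r+m-2.\]
Hence $\tau_p(Q)=0$ for $p=\prod_i(t-a_i)\prod_j(t-b_j)$. By Lemma~\ref{lem:res}, there are nonzero constants $\gamma_i,\gamma_j'$ with
\[\sum_{i=1}^r\gamma_iQ(a_i)=\sum_{j=1}^m\gamma'_jQ(b_j).\]
The holes of $T_i$ receive the value $0$ at $a_i$, so $Q(a_i)=T_i(f_X(a_i),f_Y(a_i),f_Z(a_i))$. Therefore the left side is a restriction of $\bigoplus_iT_i$. The right side equals $\sum_j\gamma'_jT(x^{(j)},y^{(j)},z^{(j)})$, which becomes $\ang m\otimes T$ after rescaling.

For an arbitrary field, carry out the same restriction over the infinite field $\F(\lambda)$. This is a degeneration over $\F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
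Apply an independent, uniformly random symmetry to each $T_i$. A fixed $W$-part is then a hole in each copy independently, with probability at most $\delta_W$. Let $s=\sqrt{r\ln(4M)/2}$. By Hoeffding's inequality, the part is a hole in more than $\delta_Wr+s$ copies with probability at most $1/(4M)$. There are at most $3M$ parts, so some choice of symmetries gives $h\le\delta r+3s$. If the bound in the theorem is positive, then $h<r$, and Proposition~\ref{prop:sum} gives at least $(1-\delta)r/2-3s/2$ copies.
\end{proof}

\section{Fixing Holes in Tensor Powers}

The main statement of this section again concerns loads and arbitrary tensors.

\begin{prop}\label{prop:power}
Let $T_1,\dots,T_r$ be broken copies of a tensor $T$ with total load $h<r$. Let $S=\bigoplus_iT_i$ and $\kappa=r-h$. For all $L,N\ge1$ and every spectral point $\phi$,
\begin{align}
C_L\otimes S&\ \degen\ C_{\kappa L}\otimes T,\label{eq:cat}\\
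\ang2\otimes S^{\otimes N}&\ \degen\ \ang{\kappa^N}\otimes T^{\otimes N},\label{eq:pow}\\
\sum_{i=1}^r\phi(T_i)&\ \ge\ \kappa\,\phi(T).\label{eq:spec}
\end{align}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Take the translates of $T'$ under all $r$ elements of the symmetry group. By transitivity, each $W$-part is a hole in at most $\delta_Wr$ of them, so $h\le\delta r$. Their direct sum is isomorphic to $\ang r\otimes T'$. The theorem now follows from \eqref{eq:pow}, \eqref{eq:spec} and Theorem~\ref{thm:dual}.
\end{proof}

We prove Proposition~\ref{prop:power} in a form that also allows subspaces, as required in Section~\ref{sec:linear}.

\subsection{Staircase Tensors}

A \emph{filtration} of a space $V$ is a chain $0=V_{-1}\subseteq V_0\subseteq V_1\subseteq\cdots$ with $V_a=V$ for large $a$. It is \emph{trivial} if $V_0=V$. A basis is \emph{adapted} to a collection of subspaces if each of them is spanned by part of the basis. The \emph{height} $d(v)$ of a vector $v$ in an adapted basis is the least $a$ with $v\in V_a$.

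Any two chains of subspaces have a common adapted basis. To \emph{raise} a filtration by a subspace $U$, choose a basis adapted to both, and add $1$ to the height of every basis vector outside $U$. The new heights define the raised filtration.

Fix $L\ge1$. A polynomial $f=\sum_af_at^a$ with coefficients in $V$ is \emph{admissible} if $f_a\in V_{\lfloor a/L\rfloor}$ for all $a$. Equivalently, $f$ is a combination of monomials $t^av$, with $v$ in an adapted basis and $a\ge L\,d(v)$. Admissibility is preserved by truncation and by multiplication with scalar polynomials.

Let $\calF$ be a triple of filtrations of $V_X,V_Y,V_Z$, and let $k\ge0$. The \emph{staircase tensor} $\St_k(\calF)$ is the form
\[(f_X,f_Y,f_Z)\mapsto[t^{kL-1}]\,T(f_X,f_Y,f_Z)\]
on admissible polynomials of degree less than $kL$. In particular, $\St_0(\calF)$ is the zero tensor.

\subsection{Absorbing One Broken Copy}

\begin{lemma}\label{lem:absorb}
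Let $U$ be a triple of subspaces, and let $\calF^*$ be obtained by raising each filtration of $\calF$ by the corresponding $U_W$. Then
\[\St_k(\calF)\oplus(C_L\otimes T|_U)\ \degen\ \St_{k+1}(\calF^*).\]
\end{lemma}

\begin{proof}
Work in the bases used for raising. For a basis vector $v\in V_W$, let $\chi(v)=0$ if $v\in U_W$ and $\chi(v)=1$ otherwise. The $W$-space of $\St_{k+1}(\calF^*)$ has a basis consisting of the monomials $t^av$ with
\[L\bigl(d(v)+\chi(v)\bigr)\le a<(k+1)L.\]
Define an $\F$-linear map $f\mapsto\hat f$ on this space by
\[t^av\ \mapsto\ t^{\,a-L\chi(v)}\,(t-\lambda)^{L\chi(v)}\,v.\]
It has three properties.
\begin{enumerate}
\item[(i)] Setting $\lambda=0$ in $\hat f$ gives back $f$.
\item[(ii)] Over $\F(\lambda)$, the polynomial $\hat f$ is admissible for $\calF$, because $a-L\chi(v)\ge L\,d(v)$.
\item[(iii)] Modulo $s^L$, the coefficients of $\hat f(\lambda+s)$ lie in $\F(\lambda)\otimes U_W$, because every monomial with $v\notin U_W$ acquires a factor $s^L$.
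\end{enumerate}

Let $p=t^{kL}(t-\lambda)^L$, and consider the trilinear form
\[\Psi(f_X,f_Y,f_Z):=\tau_p\bigl(T(\hat f_X,\hat f_Y,\hat f_Z)\bigr).\]
Since $p$ is monic with coefficients in $\F[\lambda]$, the coefficients of $\Psi$ are polynomials in $\lambda$, and reduction modulo $p$ commutes with setting $\lambda=0$. At $\lambda=0$ we have $p=t^{(k+1)L}$. So by (i), $\Psi$ specializes to $\St_{k+1}(\calF^*)$.

On the other hand, Lemma~\ref{lem:res} over $\F(\lambda)$, with the points $0$ and $\lambda$, gives
\begin{align*}
\Psi={}&[t^{kL-1}]\;T\bigl((t-\lambda)^{-L}\hat f_X(t),\ \hat f_Y(t),\ \hat f_Z(t)\bigr)\\
&+[s^{L-1}]\;T\bigl((\lambda+s)^{-kL}\hat f_X(\lambda+s),\ \hat f_Y(\lambda+s),\ \hat f_Z(\lambda+s)\bigr).
\end{align*}
Truncate the arguments of the first summand modulo $t^{kL}$. By (ii) they are admissible, so this summand is a restriction of $\St_k(\calF)$ over $\F(\lambda)$. Truncate the arguments of the second summand modulo $s^L$. By (iii), this summand is a restriction of $C_L\otimes T|_U$ over $\F(\lambda)$. Hence $\Psi$ is a restriction of the direct sum, as required.
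\end{proof}

\subsection{Removing the Catalyst}

\begin{lemma}\label{lem:general}
Start from the trivial filtrations and raise them successively by triples of subspaces $U^1,\dots,U^r$. Suppose that all final heights in dimension $W$ are at most an integer $h_W$, and that $h=h_X+h_Y+h_Z<r$. Then \eqref{eq:cat}, \eqref{eq:pow} and \eqref{eq:spec} hold with $T_i=T|_{U^i}$.
\end{lemma}

\begin{proof}
Let $\calF$ be the final triple of filtrations. It does not depend on $L$. For every $L$, applying Lemma~\ref{lem:absorb} $r$ times gives $C_L\otimes S\degen\St_r(\calF)$.

Every polynomial $t^{Lh_W}g_W$ with $\deg g_W<\kappa L$ is admissible and has degree less than $rL$. On such polynomials, $\St_r(\calF)$ equals
\[[t^{rL-1}]\;t^{Lh}\,T(g_X,g_Y,g_Z)=[t^{\kappa L-1}]\,T(g_X,g_Y,g_Z).\]
This is $C_{\kappa L}\otimes T$, which proves \eqref{eq:cat}.

Now apply \eqref{eq:cat} to one factor of $S^{\otimes N}$ at a time, with $L=2,2\kappa,2\kappa^2,\dots$. Together with Lemma~\ref{lem:ends}, this gives
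\[\ang2\otimes S^{\otimes N}\degen C_2\otimes S^{\otimes N}\degen C_{2\kappa}\otimes T\otimes S^{\otimes(N-1)}\degen\cdots\degen C_{2\kappa^N}\otimes T^{\otimes N}\degen\ang{\kappa^N}\otimes T^{\otimes N},\]
which is \eqref{eq:pow}. Hence $2\phi(S)^N\ge\kappa^N\phi(T)^N$ for all $N$, and \eqref{eq:spec} follows by taking $N$-th roots.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
Broken copies are restrictions to coordinate subspaces, so the standard bases can be used in every raising step. The final height of a variable is then the number of copies in which it is a hole. Apply Lemma~\ref{lem:general}.
\end{proof}

\section{Linear Holes}\label{sec:linear}

Theorem~\ref{thm:linear} is the special case of the following proposition in which the random triple is always the same one.

\begin{prop}\label{prop:adaptive}
Fix a tensor $T$, a spectral point $\phi$ and a number $A\ge0$. Suppose that for every finite collection of subspaces of $V_X,V_Y,V_Z$ there is a random triple $U$, taking finitely many values, that satisfies \eqref{eq:BL} for the subspaces $S$ in the collection and has $\E[\phi(T|_U)]\le A$. Then $A\ge(1-\delta)\phi(T)$.
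\end{prop}

\begin{proof}
We may assume that $\delta<1$. Fix $\eta>0$ with $\delta+3\eta<1$. Start from the trivial filtrations and perform $r$ raising steps. At each step, draw $U^i$ from the distribution provided for the members of the three current filtrations.

Consider one dimension $W$, with current filtration $(V_a)$. Choose $\theta>0$ so small that $\delta_W(e^\theta-1)<\theta(\delta_W+\eta)$. Define the potential $\Phi=\sum_ve^{\theta d(v)}$, where $v$ runs over an adapted basis. Exactly $\codim V_{m-1}$ basis vectors have height at least $m$. Therefore
\[\Phi=\sum_{m\ge0}c_m\codim V_{m-1},\qquad\text{where }c_0=1\text{ and }c_m=e^{\theta m}-e^{\theta(m-1)}>0\text{ for }m\ge1.\]
In particular, $\Phi$ does not depend on the basis.

In a basis that is also adapted to $U_W^i$, exactly $\codim(U^i_W+V_{m-1})$ of the vectors of height at least $m$ lie outside $U^i_W$. So raising by $U^i_W$ increases $\Phi$ by
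\[(e^\theta-1)\sum_{v\notin U^i_W}e^{\theta d(v)}=(e^\theta-1)\sum_{m\ge0}c_m\codim(U^i_W+V_{m-1}).\]
By \eqref{eq:BL}, the conditional expectation of this increase is at most $\delta_W(e^\theta-1)\Phi$. After $r$ steps we thus have
\[\E[\Phi]\le\dim V_W\cdot\exp\bigl(\delta_W(e^\theta-1)r\bigr).\]
By Markov's inequality and the choice of $\theta$, the probability that some height exceeds $(\delta_W+\eta)r$ tends to $0$ as $r\to\infty$.

With probability $1-o(1)$, Lemma~\ref{lem:general} therefore applies with $h\le(\delta+3\eta)r$. Taking expectations in \eqref{eq:spec} gives
\[rA\ \ge\ \E\sum_{i=1}^r\phi(T|_{U^i})\ \ge\ (1-o(1))(1-\delta-3\eta)\,r\,\phi(T).\]
Let $r\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{remark}\label{rem:nec}
Suppose that only the $X$-dimension is restricted. Given $S\subseteq V_X$, let $T$ be the pairing between $V_X/S$ and its dual, with a single $Z$-variable, and let $\phi$ be the $X$-flattening rank. Then $\phi(T)=\codim S$ and $\phi(T|_U)=\codim S-\codim(U_X+S)$. For this $T$ and $\phi$, the conclusion of Theorem~\ref{thm:linear} is exactly \eqref{eq:BL}.
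\end{remark}

To verify \eqref{eq:BL} under irreducibility, we use the standard uniqueness argument for maximal destabilizing subspaces.

\begin{proof}[Proof of Corollary~\ref{cor:irr}]
Let $G\subseteq\prod_W\mathrm{GL}(V_W)$ be the group of triples that preserve $T$. Then $T|_{gU}$ is isomorphic to $T|_U$ for all $g\in G$. In the Zariski topology, $G$ has finitely many irreducible components $G_1,\dots,G_c$, and left multiplication by an element of $G$ permutes them. For $S\subseteq V_W$, define
\[\rho(S):=\frac1c\sum_{j=1}^c\ \min_{g\in G_j}\codim(gU_W+S)\ -\ \delta_W\codim S.\]
Each minimum is attained on a nonempty open subset of $G_j$, since $\dim(gU_W+S)$ is the rank of a matrix whose entries are polynomials in $g$. So for any finite collection of subspaces, some $g_j\in G_j$ attains all the minima at once.

For fixed $g$, the function $S\mapsto\codim(gU_W+S)$ is supermodular, while $\codim S$ is modular. Choosing the $g_j$ for the four subspaces involved gives
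\[\rho(S+S')+\rho(S\cap S')\ge\rho(S)+\rho(S').\]
The function $\rho$ takes finitely many values. By this inequality, a sum of maximizers of $\rho$ is a maximizer, so there is a unique largest maximizer. It is $G$-invariant because $\rho$ is, so it equals $0$ or $V_W$. Since $\rho(0)=\rho(V_W)=0$, we conclude that $\rho\le0$.

Given a finite collection of subspaces in the three dimensions, choose the $g_j$ as above and let $j$ be uniform. The random triple $g_jU$ satisfies \eqref{eq:BL} on the collection. Proposition~\ref{prop:adaptive} with $A=\phi(T|_U)$ proves the first claim.

For the second claim, take a shortest slice decomposition of $E$. Let $U_W$ be the common kernel of the linear forms that it uses in dimension $W$. The three codimensions sum to at most $\SR(E)$, and $E|_U=0$. Hence
\[\phi(T+E)\ge\phi(T|_U)\ge(1-\SR(E)/d)\,\phi(T).\qedhere\]
\end{proof}

\section{Holes and Complete Split Distributions}

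This section proves Theorem~\ref{thm:split}.

\subsection{Existence and the Easy Direction}

The tensor $T^{\otimes n}$ is the sum of at most $(n+1)^P$ tensors $T^{\otimes n}[\beta',0]$, one for each triple $\beta'$ of empirical distributions. So some $\beta^{(n)}$ satisfies
\[\phi\bigl(T^{\otimes n}[\beta^{(n)},0]\bigr)\ge(n+1)^{-P}\phi(T)^n.\]
Let $\beta$ be the limit of a subsequence of the $\beta^{(n)}$. For every $\eps>0$ and all large $n$ in this subsequence, $T^{\otimes n}[\beta^{(n)},0]$ is a zero-out of $T^{\otimes n}[\beta,\eps]$. Thus $\beta$ is $\phi$-optimal.

Now suppose that some $\beta$ satisfies \eqref{eq:weights}. By Hoeffding's inequality, the holes of $T^{\otimes n}[\beta,\eps]$ have total weight at most $2Pe^{-2\eps^2n}$. This gives \eqref{eq:aep}, which in turn shows that $\beta$ is $\phi$-optimal.

\subsection{Optimal Distributions Measure Holes}

It remains to derive \eqref{eq:weights} from $\phi$-optimality. The idea is to insert the given holes into a much larger power of $T$ a linear number of times. The subexponential loss allowed by the definition of optimality is then shared among all the insertions.

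Fix $n$ and a broken copy $T'$ of $T^{\otimes n}$. Put $\delta_W=\beta_W^n(H_W)$. We may assume that $\delta<1$. Choose $\eta>0$ with $\delta+3\eta<1$, and set $\eps=\eta/(6nP)$. Let $N\ge4n^2/\eta$ be large enough that $J:=\lfloor\eps N/n\rfloor\ge1$.

For $0\le j\le J$, let $S_j$ be the zero-out of $T^{\otimes(N-jn)}$ that keeps a block when its index sequence is a suffix of a sequence kept in $T^{\otimes N}[\beta,\eps]$. Thus $S_0=T^{\otimes N}[\beta,\eps]$, and each $S_j$ is invariant under permutations of its positions.

\begin{lemma}\label{lem:step}
For $0\le j<J$, we have $\phi(T')\,\phi(S_{j+1})\ge(1-\delta-3\eta)\,\phi(S_j)$.
\end{lemma}

\begin{proof}
Let $N'=N-jn\ge N/2$, and consider the index sequence of a $W$-block of $S_j$. Each symbol $i$ occurs $\beta_W(i)N\pm2\eps N$ times in it, which is $\beta_W(i)N'\pm3\eps N$ times. So its empirical distribution is within $6\eps$ of $\beta_W$ in $L_\infty$, and within $3P\eps$ in total variation.

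Read this sequence at a uniformly random $n$-tuple $\sigma$ of distinct positions. Sampling without replacement differs from sampling with replacement by at most $n^2/N'$ in total variation. So the word that we read lies in $H_W$ with probability at most
\[\delta_W+3nP\eps+2n^2/N\le\delta_W+\eta.\]

For each $\sigma$, let $S_j^\sigma$ be the broken copy of $S_j$ whose $W$-holes are the blocks that read a word of $H_W$ at $\sigma$. These broken copies are all isomorphic. If there are $r$ of them, their total load is at most $(\delta+3\eta)r$. By \eqref{eq:spec},
\[\phi(S_j^\sigma)\ge(1-\delta-3\eta)\,\phi(S_j).\]

Finally, take $\sigma=(1,\dots,n)$. Every block that remains in $S_j^\sigma$ consists of a prefix outside $H_W$ followed by a block of $S_{j+1}$. Hence $S_j^\sigma$ is a zero-out of $T'\otimes S_{j+1}$, which proves the lemma.
\end{proof}

Apply Lemma~\ref{lem:step} for $j=0,\dots,J-1$, and use $\phi(S_J)\le\phi(T)^{N-Jn}$. This gives
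\[\frac{\phi(T')}{\phi(T)^n}\ \ge\ (1-\delta-3\eta)\left(\frac{\phi(T^{\otimes N}[\beta,\eps])}{\phi(T)^N}\right)^{1/J}.\]
Since $J$ grows linearly with $N$ and $\beta$ is $\phi$-optimal, the last factor has limit superior $1$ as $N\to\infty$. Letting $\eta\to0$ proves \eqref{eq:weights} and completes the proof of Theorem~\ref{thm:split}.

\section{Optimality}

\subsection{Inner Products Cost a Factor of Two}

We first show that restrictions cannot lengthen inner products, even by one term, at a rate better than $1/2$.

\begin{lemma}\label{lem:forms}
Let $\mathcal A$ and $\mathcal B$ be finite lists of nonzero linear forms on a space of dimension $m$. Suppose that at every nonzero point, strictly more forms of $\mathcal A$ than of $\mathcal B$ are nonzero. Then $|\mathcal A|-|\mathcal B|\ge m$.
\end{lemma}

\begin{proof}
We use induction on $m$. If $m=0$, both lists are empty. Otherwise, group the forms into classes of proportional forms. The members of a class vanish at the same points, so the hypothesis at any one nonzero point shows that some class has more members in $\mathcal A$ than in $\mathcal B$.

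Delete this class and pass to its kernel, which is a hyperplane. The remaining forms are nonzero on the hyperplane and still satisfy the hypothesis there. The dimension has dropped by $1$, and $|\mathcal A|-|\mathcal B|$ has dropped by at least $1$.
\end{proof}

\begin{lemma}\label{lem:inner}
Let $1\le a<b$. If $\ang r\otimes\ang{1,a,1}$ restricts to $\ang m\otimes\ang{1,b,1}$, then $r\ge2m$.
\end{lemma}

\begin{proof}
The restriction replaces the $Z$-variable of the $i$-th summand by a linear form $\zeta_i$ in the $Z$-variables $z_1,\dots,z_m$ of the target. Fix a nonzero $z\in\F^m$. The target becomes a bilinear form of rank $b\cdot|\{j:z_j\ne0\}|$. It arises by linear substitutions from a bilinear form of rank $a\cdot|\{i:\zeta_i(z)\ne0\}|$. Since $a<b$, we get
\[|\{i:\zeta_i(z)\ne0\}|>|\{j:z_j\ne0\}|.\]
Apply Lemma~\ref{lem:forms} to the nonzero $\zeta_i$ and the coordinate forms $z_j$. This gives $r-m\ge m$.
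\end{proof}

\begin{remark}
The number $\lceil(r-h)/2\rceil$ in Proposition~\ref{prop:sum} is exactly optimal for restrictions whenever $1\le h<r$. Say that $h_X\ge1$, and let $T=\ang{1,b,1}$ with $b=r-h+1$. Erase $h_X-1$ copies by making all their $X$-variables holes, $h_Y$ further copies through $Y$, and $h_Z$ further copies through $Z$. Delete a different $X$-variable from each of the other $b$ copies. Lemma~\ref{lem:inner} then allows at most $\lfloor b/2\rfloor=\lceil(r-h)/2\rceil$ unbroken copies.
\end{remark}

\subsection{An Extremal Interface Tensor}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Since $\CW_q$ is symmetric in its three dimensions, we may assume that $\delta_X>0$. Let $n$ be even, and so large that $B:=\binom n{n/2}$ satisfies $\delta_XB\ge1$ and $4/B\le\eta$. We use two level-$2$ terms.

The first is $T_{1,1,2}^{\otimes n}[\beta,0]$, where $\beta_X$ and $\beta_Y$ are uniform on $\{10,01\}$ and $\beta_Z$ is uniform on $\{02,20\}$. Only the triples $(10,10,02)$ and $(01,01,20)$ can occur at a position, and each is a copy of $\ang{1,q,1}$. So this term is a direct sum of $B$ copies of $\ang{1,q^n,1}$, each with one block in every dimension.

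The second is $T_{1,3,0}^{\otimes n}[\beta',0]$, where $\beta'_X$ is uniform on $\{10,01\}$, $\beta'_Y$ is uniform on $\{12,21\}$, and $\beta'_Z$ is concentrated on $00$. The triples that occur are $(10,12,00)$ and $(01,21,00)$, and each is again a copy of $\ang{1,q,1}$. So this term is $\ang{1,Bq^n,1}$, with $B$ blocks in each of $X$ and $Y$, and one block in $Z$.

Let $T$ be the product of the two terms. It is a direct sum of $B$ copies of $\ang{1,Bq^{2n},1}$. Each summand contains a $1/B$ fraction of the blocks of every dimension, and has $B$ blocks in the $X$-dimension.

Choose three disjoint sets of summands, of sizes $\lfloor\delta_XB\rfloor-1$, $\lfloor\delta_YB\rfloor$ and $\lfloor\delta_ZB\rfloor$. Erase them by deleting their $X$-, $Y$- and $Z$-blocks respectively. Then delete one $X$-block from every remaining summand, which uses at most another $1/B$ fraction of the $X$-blocks. The resulting broken copy $T'$ respects the bounds $\delta_X,\delta_Y,\delta_Z$. Apart from unused variables,
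\[T'=\ang{B'}\otimes\ang{1,(B-1)q^{2n},1},\qquad\text{with }B'\le(1-\delta)B+4.\]

If $r$ copies of $T'$ restrict to $m$ copies of $T$, then Lemma~\ref{lem:inner} gives $rB'\ge2mB$. This proves (a). For (b), every spectral point satisfies
\[\phi(T')\le B'\,\phi\bigl(\ang{1,Bq^{2n},1}\bigr)=\frac{B'}{B}\,\phi(T)\le(1-\delta+\eta)\,\phi(T).\qedhere\]
\end{proof}

\end{document}
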